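\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\Mx}{\mathcal{M}}

\begin{document}

\title{Gradient Descent Reaches the Quantization Limit of Shallow ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic test case for approximation by trained networks is the univariate ReLU network with $m$ frozen outer weights $\pm m^{-1/2}$ and trained biases. Its linearization at the initial weights cannot reach errors below $m^{-1}$, up to logarithms. We ask how accurate the trained network itself becomes. For targets with bounded second derivative that match the boundary data of the initial network, slightly more than $m^2$ gradient descent steps give an $L_2$ error $O(m^{-3/2})$, and we determine the leading constant. For non-degenerate targets it is $2/\sqrt{45}$, regardless of the target, and the error is less than $1.15$ times the global minimum. Training achieves this by sorting the random breakpoints into a lattice with alternating signs.
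\end{abstract}

\smallskip
\noindent\textbf{Keywords:} neural networks, approximation, gradient descent, neural tangent kernel, quantization

\smallskip
\noindent\textbf{AMS subject classifications:} 41A25, 65K10, 68T07

\section{Introduction}

The \emph{approximation} theory of neural networks studies the error $\inf_\theta\|f_\theta-f\|$ of the best weights, see \cite{DHP}. In practice one only obtains the error of the weights returned by an optimizer. This paper computes both errors, including their leading constants, for a non-convex model problem.

Many \emph{optimization} guarantees compare the network with its linearization at the initial weights, which is governed by the neural tangent kernel (NTK) \cite{JGH,DZPS,COB}. Gentile and Welper \cite{GW} used this comparison to prove approximation rates for gradient flow training of the biases in
\begin{equation}\label{eq:net}
 f_\theta(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(x-b_r),\qquad a_r=\pm1,\quad \sigma(x)=\max(x,0).
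\end{equation}
Welper extended the theory to deep networks \cite{W23} and to gradient descent \cite{W24}. For \eqref{eq:net} and Sobolev smoothness $s<1/2$, the resulting error is $m^{-s(1-s)/(8-4s)}$. The exponent is below $1/24$, and we know of no better published bound for this network. Other recent results concern bias training on finite samples for bounded time \cite{CM}, infinite width \cite{CCCF}, or properties of critical points and local minimizers \cite{W24b,W26}.

As noted in \cite{GW}, the network \eqref{eq:net} can change its slope only in increments of $m^{-1/2}$. To follow an intermediate slope, it has to switch rapidly between the two adjacent values, as in pulse-width modulation. If the breakpoints are regularly spaced and their signs alternate, this leaves an error of order $m^{-1/2}\cdot m^{-1}$. Random initial breakpoints have neither property. \emph{Does gradient descent find such an arrangement by itself?} We show that it does, for smooth targets with compatible boundary data. The trained network then beats every element of its linearization by a factor $\sqrt m$, up to logarithms.

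Several ingredients have precedents. Our computation of the best error combines the analysis of sawtooth minimizers \cite{Mu,AM} with the H\"older argument of high resolution quantization \cite{PD}. Quantized networks with hand-picked weights are constructed in \cite{GL}, and gradient flows for the quantization of measures are studied in \cite{CGI}. Sums of logarithms of particle distances are a standard discrete entropy for diffusion equations, see e.g.\ \cite{GT}. The main new tool is a local inequality for this entropy along the training trajectory, which holds because the slopes lie on a lattice.

\paragraph{Overview}
The results are stated in Section \ref{sec:main}. Section \ref{sec:linear} analyzes the first $m^{2-o(1)}$ steps and Section \ref{sec:nonlinear} the subsequent nonlinear phase. Section \ref{sec:lower} provides the lower bounds.

\paragraph{Notations}
We write $\|\cdot\|$ for the $L_2$ norm, $|\cdot|$ for Euclidean norms and lengths of intervals, $x_\pm=\max(\pm x,0)$ and $\log^\pm x=(\log x)_\pm$. The relation $a\lesssim b$ means $a\le Cb$. The relation $a\preceq b$ means $a\le(\log m)^Cb$, and $\tilde O$ is the corresponding order symbol. The width $m$ is always sufficiently large and $o(1)$ refers to $m\to\infty$. Unless stated otherwise, constants and $o(1)$ terms depend only on the numbers $\gamma$ and $\alpha$ below.

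\section{Main Results}\label{sec:main}

As in \cite{W24}, the biases $\theta=(b_r)$ are initialized independently and uniformly on $D=[-1,1]$ and trained by
\[
 \theta^{n+1}=\theta^n-\gamma\nabla\ell(\theta^n),\qquad \ell(\theta)=\tfrac12\|f_\theta-f\|_{L_2(D)}^2 .
\]
The residual is $\kappa^n=f_{\theta^n}-f$. The signs $a_r$ are not trained. They may be deterministic, or random and independent of the biases.

\subsection{Gradient Descent Error}

We consider targets with
\begin{gather}
 f\in W^{2,\infty}(D),\qquad \|f''\|_\infty\le\log m,\label{eq:smooth}\\
 f(-1)=f'(-1)=0,\qquad \Big|\sqrt m f'(1)-\sum_r a_r\Big|\le 1.\label{eq:bc}
\end{gather}
Condition \eqref{eq:bc} says that the initial network has the correct value and slope at $-1$ and, up to rounding, the correct slope at $1$. The position of the target slope between two admissible slopes is measured by
\[
 \omega(x)=\vartheta(x)\big(1-\vartheta(x)\big),\qquad \vartheta(x)=\text{fractional part of }\sqrt m f'(x).
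\]

\begin{theorem}\label{th:gd}
Fix $0<\gamma<1$ and $0<\alpha\le1/10$. For any signs, with probability at least $1-1/m$, the following holds for all targets that satisfy \eqref{eq:smooth} and \eqref{eq:bc}.
\begin{enumerate}
\item For $n\le m^{2-\alpha}$ we have $\|\kappa^n\|_\infty\preceq(n+1)^{-3/4}$.
\item For all $n\ge m^{2+\alpha}$ we have
\begin{equation}\label{eq:main}
 m^3\|\kappa^n\|^2\le\frac43\int_D\omega^2\,dx+o(1).
\end{equation}
\item For $m^{2+\alpha}\le n\le m^{3-\alpha}$, \eqref{eq:main} holds with equality.
\end{enumerate}
\end{theorem}

The three parts are proved in Sections \ref{sec:proof1}, \ref{sec:proof2} and \ref{sec:proof3}. Since $\omega\le1/4$, the final error is at most $(6^{-1/2}+o(1))\,m^{-3/2}$.

\subsection{Comparison with Best and Linearized Approximation}

\begin{theorem}\label{th:best}
For all targets with \eqref{eq:smooth}, all signs and all $\theta\in\R^m$,
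\[
 m^3\|f_\theta-f\|^2\ge\frac13\Big(\int_D\omega^{2/3}\,dx\Big)^3-o(1).
\]
\end{theorem}

Typically $\vartheta$ is asymptotically equidistributed, and then both constants are independent of the target.

\begin{corollary}\label{cor}
Assume one of the following.
\begin{itemize}
\item[(A)] The signs are balanced, $|\sum_ra_r|\le1$, and $f\in W^{2,\infty}(D)$ is a fixed function with $f(-1)=f'(\pm1)=0$ and $f''\ne0$ almost everywhere.
\item[(B)] The signs are i.i.d.\ Rademacher, $f_*\in W^{2,\infty}(D)$ is any fixed function, and $f=f_*-q$. Here $q$ is the quadratic polynomial for which $f(-1)=f'(-1)=0$ and $\sqrt mf'(1)=\sum_ra_r$.
\end{itemize}
Let $\gamma,\alpha$ be as in Theorem \ref{th:gd} and $m^{2+\alpha}\le n\le m^{3-\alpha}$. Then the following holds with probability tending to one, where the $o(1)$ terms may depend on the target.
\begin{enumerate}
\item $m^{3/2}\|\kappa^n\|=2/\sqrt{45}+o(1)=0.2981\ldots+o(1)$.
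\item With Euler's beta function $\mathrm B$,
\[
 m^{3/2}\inf_\theta\|f_\theta-f\|=\sqrt{8/3}\;\mathrm B(\tfrac53,\tfrac53)^{3/2}+o(1)=0.2594\ldots+o(1).
\]
\item Let $b_{(1)}\le\dots\le b_{(m)}$ be the sorted biases at step $n$. For all but $o(m)$ indices $r$, the neurons at $b_{(r)}$ and $b_{(r+1)}$ have opposite signs and $b_{(r+2)}-b_{(r)}=(4+o(1))/m$.
\item The linearized network satisfies
$\inf_{w\in\R^m}\|f_{\theta^0}+w\cdot\nabla_\theta f_{\theta^0}-f\|\succeq m^{-1}$.
\end{enumerate}
\end{corollary}

The theorem and the corollary are proved in Section \ref{sec:proof3}. Case (B) uses the initialization of \cite{W24} and amounts to fitting $f_*$ by $q+f_\theta$ with $q$ frozen. In both cases, with probability tending to one,
\[
 \|f_{\theta^n}-f\|\le1.15\,\inf_\theta\|f_\theta-f\|\qquad\text{for all }n\ge m^{2+\alpha}.
\]
Training nevertheless stays lazy. By \eqref{eq:closed} and \eqref{eq:drift} below, the root mean square displacement of the biases is $\tilde O(m^{-1/2})$ up to step $m^{3-\alpha}$.

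Two questions remain open. We do not treat targets that violate \eqref{eq:bc}, for which we expect slowly decaying boundary layers. We also do not know whether the remaining factor $1.149\ldots$ disappears after more than $m^3$ steps.

\section{Gradient Descent Convergence: Linear Phase}\label{sec:linear}

We use the abbreviations
\[
 \eps=m^{-1/2},\qquad M=e^{\sqrt{\log m}},\qquad n_1=\lfloor m^2/M^8\rfloor-1 .
\]
Thus $M=m^{o(1)}$, but $M$ exceeds every power of $\log m$. Each breakpoint $b_r$ carries the sign $a_r$, and $N_\pm(x)$ counts the breakpoints $b_r\le x$ of sign $\pm$. A \emph{gap} is the interval between two consecutive breakpoints of the same sign.

\subsection{Gradient Descent Error Reduction}

For a residual $\kappa$ and $x\in\R$ let $K(x)=\int_{D\cap(x,\infty)}\kappa$. Then $\partial_r\ell=-\eps a_rK(b_r)$. Hence step $n$ moves all breakpoints of sign $\pm$ by the same map
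\[
 X^n_\pm(x)=x\pm\gamma\eps K^n(x).
\]
If $\eps\|\kappa^n\|_\infty<1$, these maps are increasing bijections that fix $1$, so that breakpoints of equal sign keep their order.

\begin{lemma}\label{lem:descent}
If $\|\kappa^n\|\le1$, then $\|\kappa^n\|_\infty\lesssim m^{1/6}\|\kappa^n\|^{2/3}$ and
\[
 \|\kappa^{n+1}\|^2\le\|\kappa^n\|^2-\gamma(1-\gamma)|\nabla\ell(\theta^n)|^2.
\]
\end{lemma}

\begin{proof}
The first bound holds because $\kappa^n$ is $2\sqrt m$-Lipschitz. With $\delta=\theta^{n+1}-\theta^n$ we have $\|\kappa^{n+1}-\kappa^n\|^2\le2|\delta|^2$ and
\[
 \langle\kappa^n,\kappa^{n+1}-\kappa^n\rangle=-\eps\sum_ra_r\int_{b_r^n}^{b_r^{n+1}}K^n
 \le\nabla\ell(\theta^n)\cdot\delta+\tfrac12\eps\|\kappa^n\|_\infty|\delta|^2 .
\]
Insert $\delta=-\gamma\nabla\ell(\theta^n)$ and use $\eps\|\kappa^n\|_\infty=o(1)$.
\end{proof}

\subsection{Concentration}

By \eqref{eq:smooth} and \eqref{eq:bc} we may assume that each sign occurs $m/2+\tilde O(\sqrt m)$ times. Define the fluctuations $B_\pm$ of the initial counting functions by
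\[
 \eps N^0_\pm(y)=\frac{(y+1)_+}{4\eps}+B_\pm(y),\qquad y\le1 .
\]

\begin{lemma}\label{lem:init}
With probability at least $1-1/m$:
\begin{enumerate}
\item $|B_\pm(x)-B_\pm(y)|\preceq|x-y|^{1/2}+\eps$ for all $x,y\le1$.
\item Any $W\ge M$ consecutive initial gaps $G$ of one sign satisfy $\sum_G\log^-(m|G|)\le4W$.
\end{enumerate}
\end{lemma}

\begin{proof}
For intervals with endpoints in $m^{-1}\Z$, the first claim follows from Bernstein's inequality and a union bound. It extends to all intervals by monotonicity of $N^0_\pm$.

The spacings of one sign are distributed as $2Y_i/\sum_jY_j$ with independent standard exponential $Y_i$, and $\sum_jY_j\le2m$ with probability $1-e^{-cm}$. Since $\mathbb E\exp(\frac12\log^-Y_i)\le1+\sqrt\pi<e^{1.1}$, a sum of $W$ terms $\log^-Y_i$ exceeds $4W$ with probability at most $e^{-0.9W}$. A union bound gives the second claim.
\end{proof}

From now on we work on this event. The rest of the proof of Theorem \ref{th:gd} is deterministic.

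\subsection{Perturbations}

The NTK is the operator $H\kappa(x)=\frac12\int_{-1}^xK$. We measure the deviation from the linear iteration by
\[
 \xi^k=\kappa^k+\gamma H\sum_{j<k}\kappa^j,\qquad R^k=\xi^{k+1}-\xi^k=\kappa^{k+1}-(I-\gamma H)\kappa^k .
\]
The early $R^k$ are too large to be estimated one by one. However, their main effect is to transport the fluctuations $B_\pm$, which preserves the regularity of $\xi^k$. We will show by induction that
\begin{equation}\label{eq:hyp}
 \|\kappa^j\|_\infty\le M(j+1)^{-3/4},\qquad\|K^j\|_\infty\le M(j+1)^{-5/4}.
\end{equation}

\begin{lemma}\label{lem:pert}
Let $k\le n_1$ and assume \eqref{eq:hyp} for $j\le k$. Put $t=k+1$ and $h=\eps Mt^{-1/4}$, and let $\Psi_\pm=\Psi^k_\pm$ be the inverse of $X_\pm^{k-1}\circ\dots\circ X^0_\pm$. Then for $x,y\in D$:
\begin{enumerate}
\item $\|\Psi_\pm'-1\|_\infty\lesssim1/M$, $\;|\Psi_\pm(-1)+1|\preceq h$ and $\|(\kappa^k)'\|_\infty\preceq Mt^{-1/4}$.
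\item $\xi^k(x)=\int_{-1}^x\zeta+\tilde O(\eps M^2t^{-1/2})$ for a function $\zeta$ with
\[
 |\zeta(x)-\zeta(y)|\preceq|x-y|^{1/2}+\eps M^2,\qquad|\zeta(1)|\preceq\eps M^2 .
\]
\item $|R^k(-1)|\preceq\eps M^2t^{-3/2}$ and $|R^k(x)-R^k(y)|\preceq\eps M^2\big(t^{-3/2}+t^{-1}|x-y|\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The choice of $n_1$ gives $\eps M^2\le t^{-1/4}$ and $1/m\le h\le t^{-1/2}/M$. The chain rule and \eqref{eq:hyp} yield $|(\Psi^j_\pm)'-1|\lesssim\eps M(j+1)^{1/4}\le1/M$. Since $\Psi^{j+1}_\pm=\Psi^j_\pm\circ(X^j_\pm)^{-1}$, it follows that
$\Psi_\pm^{j+1}-\Psi_\pm^j=\mp\gamma\eps K^j+O(\eps^2M^2/(j+1))$. Summing over $j$,
\begin{equation}\label{eq:psi}
 \Psi_\pm(x)=x\mp\eps A(x)+\tilde O(\eps^2M^2),\qquad A:=\gamma\sum_{j<k}K^j,
\end{equation}
where $|A|\lesssim M$ and $|A'|\lesssim Mt^{1/4}$. In particular $d:=\max_\pm|\Psi_\pm(-1)+1|=o(1)$.

We insert \eqref{eq:psi} into $f_{\theta^k}'=\eps N^0_+\circ\Psi_+-\eps N_-^0\circ\Psi_-$ and obtain
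\begin{equation}\label{eq:slope}
 (\kappa^k)'=-\tfrac12A+\zeta+\rho,
\end{equation}
where
\[
 \zeta=B_+\circ\Psi_+-B_-\circ\Psi_--f'+\tilde O(\eps M^2),\qquad
 \rho=\frac{(\Psi_++1)_--(\Psi_-+1)_-}{4\eps}.
\]
We have $|\rho|\le d/\eps$, and $\rho=0$ on $[-1+2d,1]$. Lemma \ref{lem:init}, \eqref{eq:smooth} and \eqref{eq:bc} give the two bounds for $\zeta$ in part 2, and also $|\zeta(-1)|\preceq d^{1/2}+\eps M^2$.

\emph{Part 1.} The function $V=-\frac12A+\zeta$ satisfies
\[
 |V(x)-V(y)|\preceq Mt^{1/4}\big(|x-y|+t^{-1/2}\big).
\]
On $[-1+2d,1]$ it equals $(\kappa^k)'$. By \eqref{eq:hyp}, its mean over any subinterval of length $t^{-1/2}$ is therefore $O(Mt^{-1/4})$. Hence $|V|\preceq Mt^{1/4}(d+t^{-1/2})$ on $D$. The same bound holds for $|\zeta(-1)|$, and thus for $|A(-1)|$. Now \eqref{eq:psi} gives $d\preceq d/M+h$, so that $d\preceq h$. Consequently $|V|+|\rho|\preceq Mt^{-1/4}$.

\emph{Part 2.} At most $\tilde O(mh)$ breakpoints lie to the left of $-1$, all within distance $2d$. Therefore $|\kappa^k(-1)|+\int|\rho|\preceq h^2/\eps=\eps M^2t^{-1/2}$. The claim follows by integrating \eqref{eq:slope}.

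\emph{Part 3.} We have $\kappa^{k+1}(x)-\kappa^k(x)=-\frac\gamma m\sum_rK^k(b^k_r)\chi_r(x)$, where $\chi_r(x)$ is the fraction of the segment between $b_r^k$ and $b_r^{k+1}$ that lies to the left of $x$. It equals $1_{b_r^k\le x}$, except for the $\tilde O(mh)$ breakpoints within distance $\eps\|K^k\|_\infty\le h$ of $x$. With $U(x)=\frac1m\#\{r:b_r^k\le x\}-\frac12(x+1)$ we obtain
\[
 R^k(x)=-\gamma\int_{(-1,x]}K^k\,dU+\tilde O\big(h\|K^k\|_\infty\big).
\]
On an interval of length at most $t^{-1/2}$, the oscillation of $U$ is
\[
 \preceq\eps Mt^{1/4}t^{-1/2}+d+\eps t^{-1/4}+\eps^2\preceq h .
\]
By partial integration, the integral of $K^k\,dU$ over such an interval is therefore
$\preceq h(\|K^k\|_\infty+t^{-1/2}\|\kappa^k\|_\infty)\lesssim\eps M^2t^{-3/2}$.
Divide $[x,y]$ into intervals of this length.
\end{proof}

\subsection{Proof of Theorem \ref{th:gd}, Part 1}\label{sec:proof1}

We extend functions on $D$ oddly across $-1$ and evenly across $1$. The extensions are $8$-periodic and their frequencies $\lambda$ are odd multiples of $\pi/4$. The operator $H$ is the Fourier multiplier $1/(2\lambda^2)\le8/\pi^2$.

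Let $v=\sum_N\Delta_Nv$, $N=1,2,4,\dots$, be a smooth Littlewood--Paley decomposition. We use two standard facts, cf.\ \cite[Chapter 6]{BL}.
\begin{itemize}
\item Both $\Delta_Nv$ and $v-\sum_{N'\le N}\Delta_{N'}v$ are bounded by $C\sup_{|x-y|\le1/N}|v(x)-v(y)|$.
\item On the range of $\Delta_N$, a multiplier $p$ has $L_\infty$ operator norm at most $C\sup(|p|+N|p'|)$. The supremum is over $|\lambda|\ge\pi/4$ comparable to $N$.
\end{itemize}
Hence on this range, integration, $H$ and $S^j:=(I-\gamma H)^j$ have norms $O(N^{-1})$, $O(N^{-2})$ and $O(e^{-cj/N^2})$, respectively.

Let $n\le n_1$ and $t=n+1$, and assume \eqref{eq:hyp} for $j<n$. We show that
\begin{equation}\label{eq:closed}
 \|\kappa^n\|_\infty\preceq t^{-3/4},\qquad\|K^n\|_\infty\preceq t^{-5/4},
\end{equation}
with constants independent of $n$. Since $M$ exceeds all powers of $\log m$, this closes the induction and proves part 1.

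For $n=0$, \eqref{eq:closed} follows from Lemma \ref{lem:init}. For $n\ge1$ let $l=\lfloor n/2\rfloor$. Duhamel's formula and summation by parts over $k<l$ give
\[
 \kappa^n=S^{n-l}\xi^l-\gamma\sum_{k<l}HS^{n-1-k}\xi^k+\sum_{l\le k<n}S^{n-1-k}R^k .
\]
The endpoint bounds in Lemma \ref{lem:pert} control the jumps of the extensions of $\zeta$ and $R^k$. Using $\eps M^2\le t^{-1/4}$, the lemma thus yields
\begin{align*}
 \|\Delta_N\xi^k\|_\infty&\preceq N^{-3/2}+t^{-1/4}\big(N^{-1}+(k+1)^{-1/2}\big),&&k\le l,\\
 \|\Delta_NR^k\|_\infty&\preceq t^{-7/4}+t^{-5/4}N^{-1},&&l\le k<n .
\end{align*}
Therefore
\begin{align*}
 \|\Delta_N\kappa^n\|_\infty&\preceq e^{-ct/N^2}\Big(1+\frac t{N^2}\Big)\big(N^{-3/2}+t^{-1/4}N^{-1}+t^{-3/4}\big)\\
 &\qquad+\min(t,N^2)\big(t^{-7/4}+t^{-5/4}N^{-1}\big)\\
 &\lesssim t^{-3/4}\min(1,Nt^{-1/2}).
\end{align*}
Multiplying by $N^{-1}$ and summing gives the bound for $K^n$. For $\kappa^n$ we sum over $N\le m^2$. The remainder is $O(m^{-3/2}+|\kappa^n(-1)|)$, because $\kappa^n$ is $2\sqrt m$-Lipschitz on $D$. Finally, $\kappa^n(-1)=\xi^{n-1}(-1)+R^{n-1}(-1)=\tilde O(t^{-3/4})$. \qed

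\section{Proof of Main Results: Nonlinear Phase}\label{sec:nonlinear}

After step $n_1$ the gaps may change by large factors, and we no longer compare with the NTK. Instead, we write the error as the integral of a \emph{tension}, which varies slowly in space when the gradient is small. The tension can be evaluated near any five consecutive breakpoints whose gaps have not collapsed. An entropy inequality shows that such breakpoints exist near every point.

\subsection{Setup}

From here on we replace $b_r$ by $mb_r$ and $\kappa(x)$ by $m^{3/2}\kappa(x/m)$, and keep the symbols. The domain is $\Omega=[-m,m]$, and $K(x)=\int_{\Omega\cap(x,\infty)}\kappa$. The energy $E=\int_\Omega\kappa^2$ is $m^4$ times the original squared error. We have
\[
 \kappa'=N_+-N_--g,\qquad g(x)=\sqrt mf'(x/m),\qquad|g'|,\ |\omega'|\le m^{-1/2}\log m ,
\]
where now $\vartheta$ is the fractional part of $g$ and again $\omega=\vartheta(1-\vartheta)$.

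We count the steps $j=n-n_1$ from the end of the linear phase and put $y_r=b_r^0$. By Lemma \ref{lem:descent}, breakpoints of equal sign keep their order for all $j\ge0$. With $\tau=\gamma/m^2$ we have
\begin{equation}\label{eq:gd}
 b_r^{j+1}=b_r^j+\tau a_rK^j(b_r^j),\qquad \tau^{-1}|b^{j+1}-b^j|^2\lesssim E_j-E_{j+1}.
\end{equation}
Lemmas \ref{lem:descent}--\ref{lem:pert} and \eqref{eq:closed} at step $n_1$ provide the following facts.
\begin{itemize}
\item[(I1)] Each interval $I\subset\Omega$ with $|I|\ge M^5$ contains $(1+o(1))|I|/4$ points $y_r$ of each sign. All $y_r$ lie in $[-m-M^4,m)$, and at most $M^4$ lie outside $\Omega$.
\item[(I2)] At $j=0$, any $W\ge M$ consecutive gaps of one sign satisfy $\sum\log^-|G|\le5W$.
\item[(I3)] At $j=0$ we have $|\kappa'|\le M^4$. For all $j$ we have $E_j\le mM^{15}$ and $\|\kappa^j\|_\infty\lesssim m^{2/3}M^5$.
\end{itemize}

\subsection{Tension}

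Define the tension $P=\frac12\kappa^2+K\kappa'$. Since $K'=-\kappa$,
\begin{equation}\label{eq:P}
 P'=\sum_ra_rK(b_r)\delta_{b_r}-Kg',\qquad\int_\Omega P=\frac32E-K(-m)\kappa(-m).
\end{equation}

\begin{lemma}\label{lem:five}
For $\delta,\eta>0$ there is a constant $C_{\delta,\eta}$ such that the following holds for large $m$. Let $c_1\le\dots\le c_5$ be consecutive breakpoints in $\Omega$ with $c_5-c_1\le1/\delta$, and assume that any two of equal sign have distance at least $\delta$. Then on $(c_1,c_5)$
\[
 P\le\tfrac18\omega(c_3)^2(c_4-c_2)^2+\eta+C_{\delta,\eta}\max_iK(c_i)^2 .
\]
\end{lemma}

\begin{proof}
Let $\nu=\max_i|K(c_i)|$. Three of the points have the same sign. The first and second divided differences of $K$ at these points are $O_\delta(\nu)$. Up to constant factors, they are averages of $\kappa$ and $\kappa'$. Since $\kappa'$ oscillates by at most $4$ on $(c_1,c_5)$, the functions $\kappa'$, $\kappa$ and $K$ are $O_\delta(1+\nu)$ there. So $P=O_\delta(1+\nu^2)$, and it suffices to prove the claim without its last term for sufficiently small $\nu$.

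Suppose this fails along a sequence with $\nu\to0$ and $m\to\infty$. We translate and pass to a subsequence so that the signs are fixed and the points $c_i$, the residual and $\omega(c_3)$ converge. The limit residual is continuous and piecewise linear. Its slopes $z_i$ on the possibly empty cells $(c_i,c_{i+1})$ lie in a lattice $\Z-\vartheta$ with $\vartheta(1-\vartheta)=\omega:=\lim\omega(c_3)$. The difference $z_i-z_{i-1}$ is the sign carried by $c_i$. By \eqref{eq:P}, the tension converges to a constant
\[
 P_\infty\ge\omega^2(c_4-c_2)^2/8+\eta>0 .
\]

In the limit $K(c_i)=0$. So on each nonempty cell $\kappa$ has mean zero and runs from $\pm\sqrt{2P_\infty}$ to $\mp\sqrt{2P_\infty}$. Successive nonempty cells therefore have slopes of opposite signs.

No three of the points coincide. If $c_2=c_3$, these two carry opposite signs, so the first and third cells are nonempty and $z_1=z_3$. This is impossible. Hence $c_2<c_3$, and likewise $c_3<c_4$. Thus $z_2$ and $z_3$ have opposite signs and differ by one, which forces $\{z_2,z_3\}=\{-\vartheta,1-\vartheta\}$. We conclude that
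\[
 c_4-c_2=2\sqrt{2P_\infty}\Big(\frac1\vartheta+\frac1{1-\vartheta}\Big)=\frac{2\sqrt{2P_\infty}}\omega ,
\]
which contradicts the lower bound for $P_\infty$.
\end{proof}

\subsection{Entropy}

Let $G\subset\Omega$ be a gap of sign $a_G$ and let $\bar\kappa_G$ be the mean of $\kappa$ over $G$. One gradient descent step multiplies $|G|$ by $1-\tau a_G\bar\kappa_G$. The next lemma shows that a localized sum of the $\log|G|$ is almost increasing.

Fix $g_0\in\R$ and put $\lambda_+=N_+$ and $\lambda_-=N_-+g_0$. The \emph{label} $\lambda_G$ of a gap of sign $\pm$ is the constant value of $\lambda_\pm$ on it. Labels do not change during training.

\begin{lemma}\label{lem:entropy}
Let $J\subset\Omega$ be an interval on which $|g-g_0|\le\mu\le1$. Let $\phi\in C_c^2(\R)$ with $0\le\phi\le1$ and $|\phi''|\le\mu$. Assume that each number in $\Z$, respectively $\Z+g_0$, within distance $1/2$ of the support of $\phi$ is the label of a positive, respectively negative, gap contained in $J$. Then, with $\phi_G=\int_{\lambda_G-1/2}^{\lambda_G+1/2}\phi$,
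\[
 -\sum_Ga_G\phi_G\bar\kappa_G\ge-C\mu|J| .
\]
\end{lemma}

\begin{proof}
Let $\Pi(\lambda)=\int_{-\infty}^\lambda\phi$. On each gap $G$ of sign $\pm$, let $s_\pm$ increase linearly from $-\frac12$ to $\frac12$, and set
\[
 \Phi_\pm=\tfrac12\big[\Pi(\lambda_\pm+\tfrac12)+\Pi(\lambda_\pm-\tfrac12)\big]+s_\pm\phi_G .
\]
Extended by constants, the functions $\Phi_\pm$ are continuous with slope $\phi_G/|G|$ on $G$, and they agree outside $J$. Hence
\[
 -\sum_Ga_G\phi_G\bar\kappa_G=-\int_J\kappa\,(\Phi_+-\Phi_-)'=\int_J\kappa'\,(\Phi_+-\Phi_-).
\]
Define $\chi(s)=\frac12\operatorname{dist}(s-g_0,\Z)^2-\frac12s^2$. Then $\chi\le1/8$ and $\int_{-1/2}^{1/2}\chi=0$. We claim that on $J$
\begin{equation}\label{eq:pointwise}
 \kappa'\,(\Phi_+-\Phi_-)\ge\phi(\lambda_+)\chi(s_+)+\phi(\lambda_-)\chi(-s_-)-C\mu .
\end{equation}
This proves the lemma, because $\chi(\pm s_\pm)$ has integral zero over each gap of sign $\pm$.

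Put $z=\lambda_+-\lambda_-\in\Z-g_0$, so that $|\kappa'-z|\le\mu$. If $|z|\le3$, the midpoint and trapezoidal rules give
\[
 \Phi_+-\Phi_-=\tfrac z2\big(\phi(\lambda_+)+\phi(\lambda_-)\big)+s_+\phi(\lambda_+)-s_-\phi(\lambda_-)+O(\mu).
\]
So the left side of \eqref{eq:pointwise} is $\sum_\pm\phi(\lambda_\pm)(\frac12z^2\pm zs_\pm)+O(\mu)$. Because $z$ lies on the lattice $\Z-g_0$, we have
\[
 \tfrac12z^2+zs=\tfrac12(z+s)^2-\tfrac12s^2\ge\chi(s),
\]
and \eqref{eq:pointwise} follows.

If $z>3$, then $\kappa'\ge2$ and
\[
 \Phi_+-\Phi_-\ge\int_{\lambda_+-3/2}^{\lambda_+-1/2}\phi+\int_{\lambda_-+1/2}^{\lambda_-+3/2}\phi .
\]
Moreover, $2\phi(\lambda+h)\ge\phi(\lambda)+\phi(\lambda+2h)-\mu h^2\ge\phi(\lambda)-\mu h^2$ for all $\lambda$ and $h$. So the left side of \eqref{eq:pointwise} is at least $\phi(\lambda_+)+\phi(\lambda_-)-C\mu$. The case $z<-3$ is symmetric.
\end{proof}

\subsection{Gradient Bounds}

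We select a step at which the gradient, multiplied by the distance travelled, is small compared to the energy. Let $\bar n=\lfloor m^{2+\alpha}/2\rfloor$ and $\beta=(\log m)^{-1/4}$.

\begin{lemma}\label{lem:time}
Assume $E_{\bar n}\ge m/\log m$. Then there is a step $k<\bar n$ for which $T=\tau(k+1)$ lies in $[m^{\alpha/2},m^\alpha]$ and the vectors
\[
 v_r=K^k(b_r^k),\qquad u_r=\sum_{j<k}|b_r^{j+1}-b_r^j|
\]
satisfy $|v|^2\lesssim\beta E_k/T$ and $|u|^2\lesssim TE_k$.
\end{lemma}

\begin{proof}
Let $i$ maximize $(i+1)^\beta E_i$ over $0\le i\le\bar n$. By (I3) we have $(i+1)^\beta\ge\bar n^\beta M^{-16}$, so that $i\ge m^{2+\alpha-o(1)}$. Put $k=i-1$. Maximality gives $E_k-E_i\le\beta E_i/i$, and \eqref{eq:gd} yields the bound for $v$.

By \eqref{eq:gd}, the Cauchy--Schwarz inequality and maximality, the steps with $2^l\le j+1<2^{l+1}$ have total Euclidean length
\[
 \lesssim\big(\tau2^lE_{2^l-1}\big)^{1/2}\le\big(\tau2^l(2i/2^l)^\beta E_i\big)^{1/2}.
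\]
The sum over all $l$ with $2^l\le i$ is $O(\sqrt{TE_i})$. It dominates $|u|$ by the triangle inequality.
\end{proof}

For $w\in\R^m$ define the maximal function
\[
 \Mx w(x)=\sup_{L\ge\sqrt T}\frac1L\sum_{|y_r-x|\le2L}|w_r| .
\]
Let $(\cdot)^*$ denote the Hardy--Littlewood maximal function, which is bounded on $L_2(\R)$. We have $\Mx w\le3V^*$ for $V(x)=T^{-1/2}\sum_{|y_r-x|\le\sqrt T}|w_r|$. By (I1) and Cauchy--Schwarz, $\|V\|\lesssim|w|$. Hence
\begin{equation}\label{eq:max}
 \|\Mx w\|\lesssim|w| .
\end{equation}

\subsection{Tension Bounds}

\begin{lemma}\label{lem:tension}
Let $k$ be the step from Lemma \ref{lem:time}. Let $\eta>0$ be small, let $m$ be large depending on $\eta$, and put
\[
 L(x)=\min\big\{\eta^{-3}\big(\sqrt T+\Mx u(x)\big),\ m^{3/8}\big\}.
\]
Then at step $k$, almost everywhere in $\Omega$,
\[
 P\le2\omega^2+C\eta+C_\eta\big[(\Mx v)^2+L\,\Mx v+m^{-1/9}L\,\kappa^*\big].
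\]
\end{lemma}

\begin{proof}
Constants without subscript do not depend on $\eta$. Fix $x$ and write $L=L(x)$. Let $J=[x_0,x_0+L]\subset\Omega$ be an interval with endpoint $x$, and let $J'$ be its middle third.

\emph{Step 1: Breakpoints stay local.} We claim that up to step $k$ no breakpoint crosses, from its starting point $y_r$, an interval $I\subset[x-L,x+L]\cap\Omega$ of length $2\eta L$.

Otherwise, since the order is preserved, all breakpoints of the same sign that start in one half of $I$ move by at least $\eta L$. By (I1) there are at least $\eta L/5$ of them. So $\Mx u(x)\ge\eta^2L/5$ and $|u|^2\ge\eta^3L^3/5$. The first inequality is impossible if $L<m^{3/8}$. The second is impossible if $L=m^{3/8}$, because $|u|^2\lesssim m^{11/10}M^{15}$.

In particular, the breakpoints that lie in $J'$ at step $k$ started within distance $2\eta L$ of $J'$, and their number is $(1+O(\eta))L/6$.

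\emph{Step 2: Few gaps are short.} Let $g_0=g(x)$ and let $\lambda_0$ be the value of $N_+(x_0)$ at step $0$. By (I1) and (I3), at step $0$ we have
\[
 \lambda_\pm(y)=\lambda_0+(y-x_0)/4+o(L),\qquad y\in J .
\]
Fix a smooth $\varphi:\R\to[0,1]$ that is supported in $[0.2,0.8]$ and equals one on $[0.3,0.7]$. Put $\phi(\lambda)=\varphi(4(\lambda-\lambda_0)/L)$. We have $|\phi''|\lesssim L^{-2}\le1/T$, and $|g-g_0|\le m^{-1/8}\log m\le1/T$ on $J$. By Step 1, the gaps with labels near the support of $\phi$ remain in $J$. So Lemma \ref{lem:entropy} applies at all steps $j\le k$, with $\mu=C/T$.

Consider $\mathcal S=\sum_G\phi_G\log|G|$. We have $\log(1-t)\ge-t-t^2$ for small $|t|$, and $\tau\bar\kappa_G^2\le1/T$ by (I3). Since $\sum\phi_G\le L$, each step decreases $\mathcal S$ by at most $C\tau L/T$. Initially $\mathcal S\ge-CL$ by (I2), and hence also $\mathcal S\ge-CL$ at step $k$. Since $\sum\phi_G\log^+|G|\le2L$, we obtain
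\[
 \sum_G\phi_G\log^-|G|\le CL\qquad\text{at step }k .
\]
The gaps adjacent to breakpoints in $J'$ have $\phi_G=1$. So at most $C\eta^2L$ of them are shorter than $\delta:=e^{-1/\eta^2}$.

\emph{Step 3: Five good breakpoints.} Consider all tuples $c_1\le\dots\le c_5$ of consecutive breakpoints in $J'$ at step $k$. The numbers $c_4-c_2$ sum to at most $2L/3$, so their mean is at most $4+O(\eta)$. By Markov's inequality, at least $c\eta L$ tuples satisfy $c_4-c_2\le4+C\eta$.

On the other hand, each of the following holds for at most $C\eta^2L$ tuples:
\begin{itemize}
\item two points of equal sign are closer than $\delta$;
\item $c_5-c_1>\eta^{-2}$;
\item $\max_i|K(c_i)|>\eta^{-2}\Mx v(x)$.
\end{itemize}
For small $\eta$ at least one tuple remains. Since $\omega(c_3)=\omega(x)+o(1)$, Lemma \ref{lem:five} provides a point $x'\in J'$ with
\[
 P(x')\le2\omega(x)^2+C\eta+C_\eta\Mx v(x)^2 .
\]

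\emph{Step 4: Comparison of $P(x)$ and $P(x')$.} Every breakpoint between $x$ and $x'$ has $|y_r-x|\le2L$. Indeed, if $y_r<x-2L$, then $[x-L,x-2L/3]\subset\Omega$ by (I1), and the breakpoint has crossed this interval, contrary to Step 1. The case $y_r>x+2L$ is analogous. By \eqref{eq:P},
\[
 |P(x)-P(x')|\le L\,\Mx v(x)+L\|g'\|_\infty\sup_J|K| .
\]
Finally, $L\|g'\|_\infty\le m^{-1/9}$ and
$\sup_J|K|\le|K(c_3)|+\int_J|\kappa|\le\eta^{-2}\Mx v(x)+2L\kappa^*(x)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:gd}, Part 2}\label{sec:proof2}

The energy is non-increasing and $n_1+\bar n\le m^{2+\alpha}$. So it suffices to show
\begin{equation}\label{eq:upper}
 E_{\bar n}\le\frac43\int_\Omega\omega^2+o(m).
\end{equation}
We may assume $E_{\bar n}\ge m/\log m$. Let $k$ be given by Lemma \ref{lem:time} and put $E=E_k$. By \eqref{eq:max},
\[
 \|L\|\le C_\eta\sqrt{T(m+E)},\qquad\|\Mx v\|\lesssim\sqrt{\beta E/T},\qquad\|\kappa^*\|\lesssim\sqrt E .
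\]
Both $\beta$ and $m^{-1/9}\sqrt T$ tend to zero. Integrating Lemma \ref{lem:tension} therefore gives, for fixed $\eta$,
\[
 \int_\Omega P\le2\int_\Omega\omega^2+C\eta m+o(m+E).
\]
Since $f(-1)=0$, the boundary term in \eqref{eq:P} satisfies
\[
 |K(-m)\kappa(-m)|\le\sum_r|v_r|\,(-m-b_r)_+\le|v|\big(|u|+M^6\big)=o(m+E).
\]
Hence $\frac32E\le2\int_\Omega\omega^2+C\eta m+o(m+E)$. As $E_{\bar n}\le E$ and $\eta$ is arbitrary, \eqref{eq:upper} follows. \qed

\section{Proof of Main Results: Lower Bounds}\label{sec:lower}

We keep the scaling of Section \ref{sec:nonlinear} and extend $\omega$ by constants outside $\Omega$.

\subsection{Auxiliary Results}

\begin{lemma}\label{lem:piece}
Let $I\subset\Omega$ be an interval with left endpoint $x$ and $|I|\le m^{1/4}$. Assume that its interior contains at most one breakpoint, counted with multiplicity. Then
\[
 \int_I\kappa^2\ge\frac1{12}\omega_I^2|I|^3,\qquad\omega_I:=\big(\omega(x)-m^{-1/5}\big)_+ .
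\]
Unless $\kappa'$ changes sign at a breakpoint inside $I$, the bound improves by the factor $1+\omega_I^2$.
\end{lemma}

\begin{proof}
Assume $\omega_I>0$ and write $\omega=\omega(x)$. The breakpoint splits $I$ into $I_1$ and $I_2$. On $I_i$ we have $|\kappa'-z_i|\le m^{-1/5}$, where $z_1,z_2$ are adjacent points of $\Z-g(x)$. If there is no breakpoint, take $I_2$ empty and $z_2$ of the same sign as $z_1$. Then
\[
 \frac1{|z_1|}+\frac1{|z_2|}\le\frac1\vartheta+\frac1{1-\vartheta}=\frac1\omega ,
\]
and the left side is at most $1/\omega-\omega$ if $z_1z_2>0$. In particular $|z_i|\ge\omega$. So on $I_i$ the slope $\kappa'$ has constant sign and $|\kappa'|\ge|z_i|\omega_I/\omega$. This gives
\[
 12\int_I\kappa^2\ge(\omega_I/\omega)^2\sum_iz_i^2|I_i|^3 .
\]
We conclude with H\"older's inequality $|I|^3\le\big(\sum z_i^2|I_i|^3\big)\big(\sum|z_i|^{-1}\big)^2$.
\end{proof}

We cut $\Omega$ at a grid of spacing $m^{1/4}$ and at every second sorted breakpoint, allowing pieces of length zero. This produces at most $m/2+o(m)$ pieces $I$, each as in Lemma \ref{lem:piece}. For fixed $p>0$,
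\begin{equation}\label{eq:riemann}
 \sum_I\omega_I^p|I|=\int_\Omega\omega^p+o(m).
\end{equation}

\subsection{Proof of Main Results}\label{sec:proof3}

\begin{proof}[Proof of Theorem \ref{th:best}]
H\"older's inequality and Lemma \ref{lem:piece} give
\[
 \Big(\sum_I\omega_I^{2/3}|I|\Big)^3\le\Big(\frac m2+o(m)\Big)^2\sum_I\omega_I^2|I|^3\le(3+o(1))\,m^2E .
\]
Insert \eqref{eq:riemann} and undo the scaling.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gd}, part 3]
For $j\le m^{3-\alpha}$, \eqref{eq:gd} and (I3) give
\begin{equation}\label{eq:drift}
 |b^j-y|^2\lesssim\tau jE_0\le m^{2-\alpha}M^{15}.
\end{equation}
Hence $\sum_r|\omega(b_r^j)-\omega(y_r)|\le|b^j-y|\log m=o(m)$. Together with (I1), every fixed Lipschitz function $F$ satisfies
\begin{equation}\label{eq:count}
 \sum_rF(\omega(b_r^j))=\frac12\int_\Omega F(\omega)+o(m).
\end{equation}
The total variation of $\omega^2$ is $o(m)$. So its sum over every second breakpoint is half of the full sum, up to $o(m)$. Thus $\sum_I\omega_I^2\le\frac14\int_\Omega\omega^2+o(m)$. We combine Lemma \ref{lem:piece} and \eqref{eq:riemann} with the identity $t^3=48t-128+(t-4)^2(t+8)$ and obtain
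\begin{equation}\label{eq:rigid}
 12E_j\ge16\int_\Omega\omega^2+8\sum_I\omega_I^2(|I|-4)^2+{\sum_I}'\omega_I^4|I|^3-o(m).
\end{equation}
The primed sum runs over the pieces in which $\kappa'$ does not change sign at a breakpoint. Dropping both sums gives the reverse of \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Conditions \eqref{eq:smooth} and \eqref{eq:bc} hold with probability tending to one. We first show that for every integer $k\ne0$ the integral $\int_De^{2\pi ik\sqrt mf'}dx$ tends to zero in probability.

In case (A), the image of Lebesgue measure under $f'$ is absolutely continuous by the area formula, and the Riemann--Lebesgue lemma applies. In case (B), we have $\sqrt mf'(x)=g_1(x)+\Sigma\,(x+1)/2$ with deterministic $g_1$ and $\Sigma=\sum_ra_r$. By Bessel's inequality, the squared moduli of the integrals sum to at most $4$ over all values of $\Sigma$. Each value has probability $O(m^{-1/2})$.

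By Weyl's criterion, for every continuous $F$,
\begin{equation}\label{eq:weyl}
 \frac1{2m}\int_\Omega F(\omega)\to\int_0^1F\big(t(1-t)\big)\,dt\qquad\text{in probability.}
\end{equation}

\emph{Part 1} follows from Theorem \ref{th:gd} and $\int_0^1t^2(1-t)^2dt=1/30$.

\emph{Part 2.} The lower bound follows from Theorem \ref{th:best} and \eqref{eq:weyl}. For the upper bound fix a small $\eta>0$ and put
\[
 \Lambda=\frac2{(1-\eta)m}\int_\Omega(\omega+\eta)^{2/3}.
\]
Partition $\Omega$ from left to right into intervals $I$ of length $\Lambda(\omega+\eta)^{-2/3}$, evaluated at the left endpoint. There are $(1-\eta+o(1))m/2$ of them. Let $\bar g$ be the mean of $g$ over $I$. Choose the network slope $\lfloor\bar g\rfloor+1$ on the centered subinterval of relative length $\bar g-\lfloor\bar g\rfloor$, and $\lfloor\bar g\rfloor$ on the rest of $I$. Then $\kappa$ vanishes at the ends of each $I$, and $\int_I\kappa^2=\omega_I^2|I|^3/12+o(1)$.

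This construction uses one breakpoint of each sign per interval, and one more whenever $\lfloor\bar g\rfloor$ changes. Changes occur only where $\omega=o(1)$, so by \eqref{eq:weyl} there are $o(m)$ of them. Hence enough neurons of each sign are available. We place the unused ones at the right end of $\Omega$. The energy is at most
\[
 \frac{\Lambda^2}{12}\int_\Omega(\omega+\eta)^{2/3}+o(m)=\frac{\big(\int_\Omega(\omega+\eta)^{2/3}\big)^3}{3(1-\eta)^2m^2}+o(m),
\]
which matches the lower bound as $\eta\to0$.

\emph{Part 3.} By \eqref{eq:upper}, both sums in \eqref{eq:rigid} are $o(m)$. This holds whether we cut at the even or at the odd breakpoints. By \eqref{eq:drift}, only $o(m)$ breakpoints lie outside $\Omega$. So all but $o(m)$ of the intervals $[b_{(r)},b_{(r+2)}]$ are pieces of one of the two partitions.

By \eqref{eq:count} and \eqref{eq:weyl}, at most $(C\eta+o(1))m$ breakpoints have $\omega(b_r)\le\eta$. Letting $\eta\to0$ slowly, all but $o(m)$ pieces therefore have length $4+o(1)$, and $\kappa'$ changes sign at their inner breakpoint and nowhere else in them. Two consecutive sign changes of $\kappa'$ come from neurons of opposite signs.

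\emph{Part 4.} We return to the original scaling. The residual of any linearized network is $\kappa^0$ plus a step function with at most $m$ jumps. Given the signs, $\sqrt m\,(\kappa^0)'(0)$ is a shifted binomial variable with parameters $m$ and $1/2$. So $|(\kappa^0)'(0)|\ge2/\log m$ with probability $1-O(1/\log m)$.

By Lemma \ref{lem:init}, $(\kappa^0)'$ then has constant sign and modulus at least $1/\log m$ on an interval $I$ of length $|I|\succeq1$. The jumps cut $I$ into at most $m+1$ cells $I_i$. Hence the squared error is at least
\[
 \frac1{12\log^2m}\sum_i|I_i|^3\ge\frac{|I|^3}{12(m+1)^2\log^2m}\succeq m^{-2}. \qedhere
\]
\end{proof}

\end{document}
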